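\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cure}{\texttt{CURE}}
\newcommand{\peqa}{\texttt{PEQA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Curve, then Regrade: Truthful Peer-grading by Equally Able Rivals without Probes or Performance Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Chakraborty, Jindal, and Nath discipline competitive peer-graders with instructor-graded probes and performance scores. They notice that regrading requests make competitiveness favor accuracy. We ask whether this force is enough on its own. It is, if grading is costless and graders are equally able, with conditionally independent signals that have monotone likelihood ratios. Our mechanism, \cure, ranks the papers in each of several random groups by their median report, gives out scores from a fixed curve, and only then accepts regrading requests. Truthful reporting is an equilibrium for every utility that is nonincreasing in the scores of others, class rank included. It is strict in nondegenerate environments with strictly competitive graders, although no report affects its author's score. Among continuous, symmetric, increasing rules for combining a paper's reports, only ranking by an order statistic is truthful for all such signals. With bounded scores, regular signals, and uniformly strict rivalry, every symmetric equilibrium has the truthful outcome. In the Gaussian model the mean can replace the median, and a suitable curve then attains the Bayes risk as the class grows.
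\end{abstract}

\section{Introduction}

Peer-grading asks students to evaluate the people with whom they compete. A student who cares about her standing gains when her classmates score less. If each paper simply receives the median of its reports, she can do no better than to mark everyone down.

\citet{cjn} address this problem with the mechanism \peqa. Half of the papers that a student grades are \emph{probes}, whose scores the instructor already knows. These measure her bias and reliability. A \emph{performance score}, added to her course grade, rewards her for precision. Their analysis also identifies a third force. Students contest scores that are too low and keep those that are too high. Noise therefore raises the scores of a grader's rivals, which she dislikes.

Can this third force do the whole job? We remove both the probes and the performance scores. We also allow a grader to use any reporting strategy and to have any competitive utility, whereas \peqa\ is analyzed for a choice of bias and variance under linear utility. The second change matters because rewards often depend on rank, as they do in the experiment of \citet{cjn}.

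Throughout, grading is costless, all graders have access to signals of the same quality, and signals are conditionally independent with monotone likelihood ratios. In this setting we propose \textbf{CU}rve, then \textbf{RE}grade (\cure) and prove the following.
\begin{itemize}[leftmargin=*]
\item Truthful reporting is an equilibrium for all competitive utilities. Against truthful co-graders, a grader's utility weakly falls as her reports move away from her signals. In nondegenerate environments, a strictly competitive grader strictly prefers the truth (Theorem~\ref{thm:truth}).
\item The design is close to forced. With our assignment of papers, any rule that is ex-post truthful in all these environments must follow a curve on average. Given a nonconstant curve, order statistics give the only continuous, symmetric, increasing way to rank papers that is always truthful (Theorem~\ref{thm:char}).
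\item With bounded scores, regular signals, and uniformly strict rivalry, every symmetric equilibrium produces the truthful outcome. The graders' preferences may be private and different from one another (Theorem~\ref{thm:unique}).
\item In the Gaussian model, ranking by the mean is also truthful. With a suitable curve, its error before regrading tends to the Bayes risk as the class grows (Theorem~\ref{thm:gauss}).
\end{itemize}

Why does \cure\ work? Take two papers worth $60$ and $80$, and a curve that awards one $65$ and one $75$. If they are ranked correctly, their scores after regrading are $65$ and $80$. If they are ranked wrongly, the scores are $75$ and $80$. The victim of the error recovers her loss and the beneficiary keeps her gain, so every rival of the two prefers the correct ranking.

It remains to combine several reports without knowing the distribution of the noise. A small change in one report affects a ranking by medians only when that report is the median of its paper and passes the median of another paper. In that event the two papers are in symmetric positions, apart from the two signals being compared. The grader therefore wants to be on top exactly when her signal is the higher one.

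Our guarantees do not contain those of \peqa. Its incentives are formulated to hold whatever bias and reliability the co-graders choose, and its probes also correct involuntary bias and unequal ability. Ours are equilibrium guarantees for equally able graders.

\subsection{Related Work}

Three lines of work are relevant. The first pays graders, in money or points, according to their agreement with peers \citep{mrz,cfsy} or with trusted checks \citep{dsp,gwl,zfl}. \peqa\ belongs here. We take from it the model of competitive graders, the regrading assumption, and the observation that the two together discourage noise.

The second studies \emph{impartial} mechanisms, in which a report cannot affect its author's outcome \citep{afpt,hm,xu}; see \citet{ow} for a survey. We borrow the device of partitioning the participants. Impartiality removes the gain from lying, but by itself gives no reason to be accurate. Indeed, without its regrading stage \cure\ would leave every grader indifferent among all reports.

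The third uses quotas to align a biased evaluator with a principal. \citet{ch} show that rankings can be credible when absolute statements are not. \citet{frankel} shows that a curve makes a teacher with unknown supermodular preferences grade as the school wishes. This is the closest idea to ours. There, a single evaluator is assumed to prefer matching high grades with good work. Our graders have no such preference until regrading creates it, and the information is spread among many of them. \citet{cho} study the effect of appeals on incentives in the different setting of school choice.

Our proofs use three classical ideas: conditioning on being pivotal \citep{ab}, pairwise interchange under likelihood-ratio order \citep{hps}, and the link between medians and uncompromising rules \citep{moulin,bj}. All the arguments are given in full.

\section{Peer-grading Model}

\subsection{True and Reported Scores}

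There are $n=(k+1)m$ students, where $k\geq1$ and $m\geq2$. Each writes one paper and grades $k$ others. The true scores $y_j$ are independent draws from a distribution $\pi$ with support $Y\subseteq\R$. A grader of paper $j$ observes a real signal with density $f(\cdot\mid y_j)$. Signals are independent given the true scores and the assignment. We call $(\pi,f)$ an \emph{environment} if it has monotone likelihood ratios:
\begin{equation}\label{eq:mlr}
f(s\mid y)f(s'\mid y')\geq f(s\mid y')f(s'\mid y)\qquad\text{whenever }s>s'\text{ and }y>y'.
\end{equation}
Additive noise with any log-concave density satisfies \eqref{eq:mlr}. This includes the Gaussian noise of \citet{piech}, with a common reliability.

A student knows her own true score and her $k$ signals. She does not know the authors or the other graders of her papers. She submits $k$ real numbers, which may be any randomized function of her information. She is \emph{truthful} if she submits her signals. The density $f$ describes grading at the highest available reliability. Adding a bias, or grading less reliably by adding noise, are particular strategies.

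\subsection{Regrading Requests}

The mechanism announces a provisional score $r_j$ for each paper. We treat regrading as in \citet{cjn}.

\begin{assumption}
Student $j$ requests a regrade exactly when $r_j<y_j$, and then receives $y_j$. Her final score is $g_j=\max\{r_j,y_j\}$.
\end{assumption}

\section{Preferences and Design Goals}

\begin{definition}[Competitive utility]
A utility $u_i(g_i;g_{-i})$ is \emph{competitive} if it is nondecreasing in $g_i$, and symmetric and nonincreasing in the other final scores. It is \emph{strictly competitive} if it is strictly decreasing in each of those other scores.
\end{definition}

We assume that expected utilities are finite. Examples are $g_i-w\sum_{j\neq i}g_j$ for any $w\geq0$, and any nonincreasing function of the number of students who beat $i$. Symmetry will not be needed for Bayes--Nash equilibrium; see the discussion after Theorem~\ref{thm:truth}.

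Our mechanisms split the class into $k+1$ groups of size $m$. Each group $P$ has $N=km$ \emph{outsiders}, who grade one of its papers each. A \emph{deal} for $P$ is a map from its outsiders to its papers that gives each paper $k$ graders. The \emph{state} records the groups, all true scores, all private information and private randomization, and the group to which each signal refers. It does not record the deals. Utility \emph{in a state} means conditional expected utility given that state.

\begin{definition}[Ex-Post Truthfulness (EPT)]
A mechanism is EPT if, in every state, truthful reporting maximizes a student's utility when the others are truthful.
\end{definition}

\begin{definition}[Ex-Post Error Monotonicity (EPEM)]
A mechanism is EPEM if the following holds in every state when the others are truthful. For a student with signals $s\in\R^k$ and for every $e\in\R^k$, the utility of reporting $s+he$ is nonincreasing in $h\geq0$.
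\end{definition}

EPEM implies EPT, which implies that truthful reporting is a Bayes--Nash equilibrium. EPEM covers both of the choices studied for \peqa. A bias corresponds to $e=\pm(1,\dots,1)$. In the Gaussian model, lowering reliability from $\tau$ to $\tau'$ corresponds to a standard normal $e$ and $h^2=1/\tau'-1/\tau$.

\section{The \cure\ Mechanism}

Algorithm~\ref{alg:cure} describes the mechanism. For odd $k$, the choice $q=(k+1)/2$ ranks papers by their medians.

\begin{algorithm}[h]
\caption{\cure}\label{alg:cure}
\begin{algorithmic}[1]
\STATE Inputs: a curve $c_1\leq\dots\leq c_m$ and a number $q\in\{1,\dots,k\}$.
\STATE Draw the $k+1$ groups uniformly at random. Draw a uniform deal for each group, independently. Keep the groups and deals secret. Show each student her $k$ papers in an independent random order.
\STATE In each group, sort the $N$ reports. Break ties by an independent uniform number $U\in[0,1]$ attached to each report.
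\STATE Call the $q$th lowest report on a paper its \emph{decisive} report. In each group, give the provisional score $c_p$ to the paper with the $p$th lowest decisive report.\label{step:rank}
\STATE Settle the regrading requests. Do not curve again.
\end{algorithmic}
\end{algorithm}

Strict incentives require informative signals and a curve that meets the range of true scores.

\begin{definition}\label{def:nondeg}
An environment is \emph{nondegenerate} for a given curve if
\begin{enumerate}[label=(\roman*)]
\item signals lie in an interval $S$, and on $S\times Y$ the density is positive and \eqref{eq:mlr} is strict;
\item there are $p$ and $c_p\leq\underline y<\overline y\leq c_{p+1}$ with $\pi(y\leq\underline y)>0$ and $\pi(y\geq\overline y)>0$.
\end{enumerate}
It is \emph{regular} if, in addition, $S=[0,1]$, $Y$ is compact, and $f$ is continuous on $S\times Y$.
\end{definition}

The Gaussian model is nondegenerate for every nonconstant curve. Uniform true scores on $[0,1]$, with Gaussian signals conditioned to lie in $[0,1]$, are regular for every nonconstant curve in $[0,1]$.

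\section{Properties of \cure}

We state the results and explain the main ideas here. The proofs are in Appendix~\ref{app}.

\begin{theorem}[Truthfulness]\label{thm:truth}
Fix any environment, curve, $q$, and competitive utilities.
\begin{enumerate}[label=(\alph*)]
\item \cure\ is EPEM, and hence EPT.
\item Fix a state, a group $P$, and any reports on the other groups. Among all vectors of reports on $P$, the truthful one is best for every outsider of $P$.
\item Suppose that the environment is nondegenerate, student $i$ is strictly competitive, and the others are truthful. Given her own information, the truth is almost surely her only best response. If $S=\R$, her expected utility from $s+he$ is strictly decreasing in $h\geq0$ for every $e\neq0$.
\end{enumerate}
\end{theorem}

The instructor needs to know neither the environment nor the utilities. Part (b) says that even all the graders of a group together cannot gain by changing their reports on it, as long as they do not know the deal.

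The Bayes--Nash conclusions extend to utilities that are not symmetric. When the others are truthful, the game is invariant under renaming them, whatever strategy $i$ uses. We may therefore replace $u_i$ by its average over permutations of her rivals. In particular, the utility $g_i-\sum_{j\neq i}w_{ij}g_j$ of \citet{cjn} is covered for all $w_{ij}\geq0$, without their condition $\sum_jw_{ij}\leq1$. Its average is strictly competitive as soon as one weight is positive.

Could another scoring rule do the same? Call $F:\R^k\to\R$ an \emph{index} if it is continuous and symmetric, and strictly increases when all its arguments strictly increase. The mean, trimmed means, and order statistics are examples. Let \cure$(F)$ be the variant that ranks papers by the value of $F$ on their reports, with ties broken by a random priority order.

\begin{theorem}[Characterization]\label{thm:char}
\leavevmode
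\begin{enumerate}[label=(\alph*)]
\item Replace Step~\ref{step:rank} by any rule that computes a group's provisional scores from its deal and its reports. Suppose that the result is EPT for all environments and competitive utilities. Then, for each $v$, the expected number of provisional scores above $v$ under a uniform deal does not depend on the reports.
\item Fix a nonconstant curve and an index $F$. Truthful reporting is a Bayes--Nash equilibrium of \cure$(F)$ for all environments and competitive utilities if and only if $F$ is a strictly increasing function of an order statistic. Necessity already holds for linear utilities.
\end{enumerate}
\end{theorem}

For (b), imagine that a low signal proves a paper to be weak. A grader who sees such a signal wants to push the paper down as far as she can. She is willing to be truthful only if exaggeration has no effect on an index that is already above her report. This property and its mirror image single out the order statistics.

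One may still worry about other equilibria. Graders could all report the same number, or they could distort their reports in ways that depend on their own standing. To address this, we let preferences be private.

\begin{assumption}[Uniformly strict rivalry]\label{ass:types}
Student $i$ has a competitive utility $u(\theta_i;\cdot)$. The private types $\theta_i$ are i.i.d.\ and independent of everything else. There are constants $\overline u,\varepsilon>0$ such that, for all types and all scores in a compact interval containing $Y$ and the curve, $|u|\leq\overline u$ and raising one rival's score by $d$ lowers $u$ by at least $\varepsilon d$.
\end{assumption}

Any bounded schedule of rank prizes, plus an arbitrarily small linear competitive term, qualifies. An equilibrium is \emph{symmetric} if everyone uses the same map from private information to reports. That map may be randomized, and may depend on the student's type, her own true score, and all her signals.

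\begin{theorem}[Unique symmetric outcome]\label{thm:unique}
Suppose that the environment is regular and Assumption~\ref{ass:types} holds. In every symmetric Bayes--Nash equilibrium of \cure, the reports on each group are almost surely in the same order as the signals. All provisional and final scores are therefore those of truthful reporting.
\end{theorem}

The proof is an unraveling argument. Among the graders who report below a given level, take one whose signal is nearly the highest. She loses almost nothing by moving up to that level. If lower signals are being reported just above it, she gains by passing them as well. Random tie-breaking among \emph{reports} is important here, since it keeps her pivotal even when everyone submits the same number.

\section{Accuracy under Gaussian Noise}

Let true scores be $\mathcal N(\mu,1/\gamma)$ and signals be $\mathcal N(y_j,1/\tau)$. Let $F$ be the mean, or the median with $k$ odd. Write $1/k_F$ for the variance of $F$ applied to $k$ independent standard normals. Thus $k_F=k$ for the mean, and classically $k_F/k\to2/\pi\approx0.64$ for the median as $k\to\infty$. If $F_j$ is the index of the signals on paper $j$, put
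\[
Z_j=\frac{\gamma\mu+k_F\tau F_j}{\gamma+k_F\tau}.
\]
Let $Z_{(1)}\leq\dots\leq Z_{(m)}$ be these values within one group.

\begin{theorem}\label{thm:gauss}
In the Gaussian model, for either choice of $F$, truthful reporting is a Bayes--Nash equilibrium of \cure$(F)$ for every curve and all competitive utilities. Take the curve $c_p=\delta+\E Z_{(p)}$, with a margin $\delta\geq0$. For fixed $k,\mu,\gamma,\tau$, truthful reporting gives
\[
V_m:=\E(r_j-\delta-y_j)^2\longrightarrow\frac1{\gamma+k_F\tau}\qquad\text{as }m\to\infty.
\]
For the mean, this limit is the Bayes risk given all the signals. For $\delta>0$, a paper is regraded with probability at most $V_m/\delta^2$.
\end{theorem}

\begin{proof}
Truthfulness for the median follows from Theorem~\ref{thm:char}(b). For the mean, let everyone except $i$ be truthful, and take a group $P$ that does not contain $i$. Condition on the groups, deals, signals, and tie-breaking, on her information, and on the true scores outside $P$. The true scores in $P$ are then independent normals with a common variance and means $Z_j$.

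Suppose that $Z_j\geq Z_l$ and $y'>y$. The density of $(y_j,y_l)$ at $(y',y)$ is at least its density at $(y,y')$. Pair these two points and apply Lemma~\ref{lem:pair} of the appendix. It shows that $i$ weakly prefers to give $j$ the higher of any two provisional scores shared by $j$ and $l$. Repeating such exchanges, the ranking by $Z_j$ is her best ranking of $P$. Truthful reporting produces this ranking in every group that she grades. Correcting the groups one at a time shows that it is a best response.

Next, $F_j-y_j$ is independent of $y_j$, with mean zero and variance $1/(k_F\tau)$. Hence $\E(Z_j-y_j)^2=1/(\gamma+k_F\tau)$. For the mean, $Z_j$ is the posterior mean. It remains to show that $r_j-\delta-Z_j\to0$ in $L^2$.

Let $Z'$ be an independent copy of the group's sample. The increasing map $\psi(z)=z|z|$ satisfies $(z-z')^2\leq2|\psi(z)-\psi(z')|$. Let $G$ be the distribution function of $\psi(Z_j)$, and let $G_m,G_m'$ be its empirical versions from the two samples. Then
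\begin{align*}
\E(r_j-\delta-Z_j)^2
&=\frac1m\sum_p\operatorname{Var}Z_{(p)}
\leq\frac1m\,\E\sum_p\bigl|\psi(Z_{(p)})-\psi(Z'_{(p)})\bigr|\\
&=\E\int|G_m-G_m'|\leq\sqrt{\frac2m}\int\sqrt{G(1-G)}.
\end{align*}
The last integral is finite because $Z_j$ has all moments. The bound on regrading is Markov's inequality.
\end{proof}

Dispensing with probes also saves work. If each student grades $k$ papers under \peqa, a non-probe paper receives at most $k/2+1$ reports. At reliability $\tau$, its provisional score has mean squared error at least $1/(\gamma+(k/2+1)\tau)$. The limit in Theorem~\ref{thm:gauss} is below this bound for the mean whenever $k>2$, and for the median when $k$ is large.

Regrading is work for the instructor. At $\delta=0$, symmetry implies that half of the papers come back on average, as do half of the non-probes under \peqa. Since $V_m$ does not depend on $\delta$, a generous curve makes this fraction as small as desired. Theorem~\ref{thm:truth}(c) continues to apply to the median.

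\section{Conclusion}

For equally able graders with monotone likelihood ratios, a curve followed by regrading turns rivalry into a preference for accurate ranking. The median converts this preference into truthful reporting without any knowledge of the noise, and order statistics are the only indices that do so.

Several questions remain. We have not priced effort, and an incentive that comes from rivalry alone may be small. We have not treated unequal abilities, or errors shared by all graders of a paper. Finally, Theorem~\ref{thm:unique} does not cover asymmetric equilibria or unbounded signals.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:truth}}

Write $a\vee b=\max\{a,b\}$.

\begin{lemma}\label{lem:pair}
Two papers with true scores $y\leq y'$ share the provisional scores $c\leq c'$. The larger final score is the same under both assignments. The smaller final score is lower under the correct assignment, by the length of $[c,c']\cap[y,y']$. Hence every other competitive student weakly prefers the correct assignment.
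\end{lemma}

\begin{proof}
The larger final score is $c'\vee y'$ in both cases. The smaller one is $c\vee y$ under the correct assignment. Under the other assignment it is
\[
\min\{c'\vee y,\ c\vee y'\}=(c\vee y)\vee\min\{c',y'\}.
\]
The difference is the stated length. The last claim follows from the symmetry and monotonicity of the utility.
\end{proof}

Fix a state and a group $P$, and let $s_i$ be outsider $i$'s signal on $P$. By Bayes' rule, the deals of the groups are independent given the state, and the deal $A$ of $P$ has probability
\begin{equation}\label{eq:deal}
\lambda(A)\ \propto\ \prod_{i\notin P}f(s_i\mid y_{A(i)}).
\end{equation}
We consider only states in which these laws are defined. In a nondegenerate environment, take $p,\underline y,\overline y$ from Definition~\ref{def:nondeg} and set
\[
B=2(q-1)+(p-1)k\leq N-2.
\]
Call two adjacent reports on $P$ \emph{critical} if exactly $B$ other reports lie below them, and $P$ contains a paper with true score at most $\underline y$ and one with true score at least $\overline y$.

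\begin{lemma}[Exchange]\label{lem:swap}
Fix a state and an arbitrary order of the reports in each group. Suppose that the reports of $i$ and $i'$ on $P$ are adjacent. For any given outsider of $P$, let $\Gamma$ be her utility with $i$ just above $i'$ minus her utility with $i$ just below $i'$. If $s_i\geq s_{i'}$, then $\Gamma\geq0$.

The inequality is strict if $s_i>s_{i'}$, the environment is nondegenerate, the pair is critical, and she is strictly competitive.
\end{lemma}

\begin{proof}
Let $D(A)$ be the same utility difference given the deal $A$ of $P$. Let $A'$ be obtained from $A$ by exchanging the papers of $i$ and $i'$. The outcome depends only on which paper occupies each position in the sorted list of reports. Thus $A'$ with $i$ above $i'$ gives the same outcome as $A$ with $i$ below $i'$. It follows that $D(A')=-D(A)$, and
\begin{equation}\label{eq:gamma}
\Gamma=\sum_A\lambda(A)D(A)=\frac12\sum_A\bigl(\lambda(A)-\lambda(A')\bigr)D(A).
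\end{equation}

Put $j=A(i)$ and $l=A(i')$. If $j=l$, then $D(A)=0$. Otherwise, exchanging the two reports leaves the order within each paper unchanged, so the decisive reports are the same. The ranking of papers changes only if both exchanged reports are decisive. In that case $j$ and $l$ trade consecutive places and no other paper moves. By Lemma~\ref{lem:pair}, $D(A)\geq0$ if $y_j\geq y_l$, and $D(A)\leq0$ if $y_j\leq y_l$.

By \eqref{eq:deal}, $\lambda(A)-\lambda(A')$ is a nonnegative multiple of
\[
f(s_i\mid y_j)f(s_{i'}\mid y_l)-f(s_i\mid y_l)f(s_{i'}\mid y_j).
\]
When $s_i\geq s_{i'}$, this also has the weak sign of $y_j-y_l$, by \eqref{eq:mlr}. So every term of \eqref{eq:gamma} is nonnegative.

For strictness, choose $j,l\in P$ with $y_j\geq\overline y$ and $y_l\leq\underline y$. There are $B$ reports below the pair and $2(k-q)+(m-p-1)k$ above it. Form a deal $A$ as follows. Send $i$ to $j$ and $i'$ to $l$. Give each of these two papers $q-1$ lower reports and $k-q$ higher ones. Fill $p-1$ papers with lower reports and the remaining $m-p-1$ with higher ones. Then $j$ and $l$ trade the scores $c_p$ and $c_{p+1}$, and the length in Lemma~\ref{lem:pair} is at least $\overline y-\underline y$. Hence $D(A)>0$. Nondegeneracy gives $\lambda(A)>\lambda(A')$.
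\end{proof}

We now prove the theorem. Fix the tie-breaking numbers.

\paragraph{Part (a).} Let the others be truthful, and let $i$ move her report on $P$ from $x$ to $x'$, where $s_i\leq x<x'$. She passes some reports, one at a time, and each has a signal of at least $s_i$. By Lemma~\ref{lem:swap}, each step weakly lowers her utility. The case $x'<x\leq s_i$ is symmetric. This holds whatever she reports on the other groups, so changing her $k$ reports one at a time gives EPEM.

\paragraph{Part (b).} Any order of the reports can be changed into the truthful order by adjacent exchanges, each of which puts one pair into its truthful order. By Lemma~\ref{lem:swap}, each exchange weakly benefits every outsider.

\paragraph{Part (c).} In the move of part (a), suppose that $x$ is interior to $S$. Since $f$ is positive, the following event has positive probability given her information: $P$ contains true scores at most $\underline y$ and at least $\overline y$, and the $(B+1)$th lowest of the other signals on $P$ lies in $(x,x')$. When she passes that report, the pair is critical and her signal is strictly lower. This step strictly lowers her utility, and no step raises it. Downward moves are treated in the same way. Her signals are almost surely interior to $S$, and when $S=\R$ every $x$ is interior. Both claims follow. \qed

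\subsection{Proof of Theorem~\ref{thm:char}}

\paragraph{Part (a).} Let every true score equal $v$, let signals be standard normal, and take $u_i=-\#\{j\neq i:g_j>v\}$. The deal is then uniform in every state, and $g_j>v$ exactly when $r_j>v$. Let $\Phi(x)$ be the expected number of provisional scores above $v$ in a group whose outsiders report $x\in\R^N$. If $x$ and $x'$ differ in one coordinate, each is a unilateral deviation in a state where the other is truthful. EPT gives $\Phi(x)=\Phi(x')$. Hence $\Phi$ is constant.

\paragraph{Part (b).} Sufficiency follows from Theorem~\ref{thm:truth}. The tie-breaking rule is irrelevant, because ties have probability zero when at most one student deviates.

For necessity, note that continuity makes $F$ nondecreasing. Composing it with the inverse of $t\mapsto F(t,\dots,t)$, we may assume that $F(t,\dots,t)=t$. Then $\min_i x_i\leq F(x)\leq\max_i x_i$.

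Take $u_i=g_i-\frac1n\sum_{j\neq i}g_j$. Let each paper be \emph{weak}, with true score $c_1$, or \emph{strong}, with true score $c_m$, with equal probability. A weak paper keeps its provisional score and a strong one ends with $c_m$. Since the curve has a fixed sum, an outsider wants to maximize the total provisional score of the strong papers.

\paragraph{Step 1: if $a<x_1<F(x)$, then $F(a,x_{-1})=F(x)$.}
Suppose not. Choose $\xi$ and $\eta>0$ with
\[
\max\{x_1,F(a,x_{-1})\}<\xi<\xi+\eta<F(x),
\]
and choose $M>\max_i|x_i|$. Let signals be uniform on $[-M,M]$ for weak papers and on $[\xi,M]$ for strong ones. This satisfies \eqref{eq:mlr}.

Consider a student who reports $a$ on her first paper whenever its signal lies in $(a,\xi)$. That paper is certainly weak, and lowering its index can only move other papers up. So she never loses.

With positive probability, the signals on this paper are so close to $x$, with hers close to $x_1$, that her deviation moves its index from above $\xi+\eta$ to below $\xi$. Independently, with positive probability, all other papers in the group are strong and have all their signals in $(\xi,\xi+\eta)$. Her paper then falls from first place to last, and the strong papers gain $c_m-c_1>0$ in total provisional score. The deviation is strictly profitable, a contradiction.

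\paragraph{Step 2: if $a>x_1>F(x)$, then $F(a,x_{-1})=F(x)$.}
Otherwise choose $F(x)<\xi-\eta<\xi<\min\{x_1,F(a,x_{-1})\}$. Let signals be uniform on $[-M,M]$ for strong papers and on $[-M,\xi]$ for weak ones. A signal in $(\xi,a)$ identifies a strong paper, so reporting $a$ instead never hurts. With positive probability this moves the paper from last place to first, past weak papers whose signals all lie in $(\xi-\eta,\xi)$. This is again a contradiction.

\paragraph{Step 3: $F$ is an order statistic.}
By symmetry, Steps 1 and 2 hold for every coordinate. Suppose that $F(x)$ equals no coordinate of $x$. On a small open box around $x$, each coordinate stays strictly on one side of $F$. Changing one coordinate within the box therefore leaves $F$ unchanged. So $F$ is constant on the box, which is impossible for an index.

Thus $F(x)\in\{x_1,\dots,x_k\}$ everywhere. On the connected set $x_1<\dots<x_k$, continuity forces $F(x)=x_q$ for a single $q$. Symmetry and continuity extend this to $\R^k$. \qed

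\subsection{Proof of Theorem~\ref{thm:unique}}

We first make Lemma~\ref{lem:swap} quantitative. Constants may depend on the environment, the mechanism, $\overline u$, and $\varepsilon$.

\begin{lemma}\label{lem:quant}
Under the hypotheses of Theorem~\ref{thm:unique}, there are a continuous nondecreasing function $\omega$ with $\omega(0)=0$, and numbers $\kappa(d)>0$ for $d>0$, such that
\begin{enumerate}[label=(\roman*)]
\item $|\Gamma|\leq\omega(|s_i-s_{i'}|)$;
\item $\Gamma\geq\kappa(d)$ whenever the pair is critical and $s_i-s_{i'}\geq d$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many deals. Each difference $\lambda(A)-\lambda(A')$ is continuous on the compact set $[0,1]^N\times Y^m$ and vanishes when $s_i=s_{i'}$. Since $|D(A)|\leq2\overline u$, (i) follows from \eqref{eq:gamma} and uniform continuity.

For (ii), use the deal constructed at the end of the proof of Lemma~\ref{lem:swap}. It has $D(A)\geq\varepsilon(\overline y-\underline y)$. Also, $\lambda(A)-\lambda(A')$ has a positive minimum on the compact set where $s_i-s_{i'}\geq d$, $y_j\geq\overline y$, and $y_l\leq\underline y$. All other terms of \eqref{eq:gamma} are nonnegative.
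\end{proof}

Fix a symmetric equilibrium. We proceed in four steps.

\paragraph{Step 1: a reference law with independent reports.}
Let $Q$ be the law obtained by replacing all signals with independent uniform variables on $[0,1]$, while keeping the strategies and all other primitives. The true law has a density with respect to $Q$, namely a product of $nk$ values of $f$. This density lies in $[1/\Lambda,\Lambda]$ for some constant $\Lambda$.

Under $Q$, condition on the groups and fix a group $P$. Each outsider has a triple $(s,x,U)$ on $P$, consisting of her signal, report, and tie-breaking number. The triple depends only on her own type, true score, signals, order of presentation, randomization, and tie-breaking. So the triples are independent of each other and of the true scores in $P$. By symmetry they have a common law $\nu$, which does not depend on the groups or on $P$. This law is the average of the laws for the $k$ positions on a student's list. An event of positive $\nu$-probability therefore has positive $Q$-probability in some position.

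Let $H$ be the distribution function of $x$ under $\nu$, and put
\[
t=H(x-)+U\bigl(H(x)-H(x-)\bigr).
\]
Then $t$ is uniform on $[0,1]$, and the mechanism almost surely sorts reports by $t$. For $0<\alpha\leq1$, let $z(\alpha)$ be the essential supremum of $s$ on $\{t\leq\alpha\}$. The function $z$ is nondecreasing, with values in $[0,1]$. We will show that $s=z(t)$ almost surely.

\paragraph{Step 2: the gain from moving up.}
Suppose that a student raises the report in one position of her list, on an event $E$ determined by her information. Suppose that $Q(E)>0$ and that her signal in this position is at least $\sigma$ on $E$. Her expected gain is the expectation, over $E$, of a sum of terms $\Gamma$, one for each report that she passes. By Lemmas~\ref{lem:swap} and~\ref{lem:quant}, passing a report with signal $s'$ costs her at most $\omega(\max\{s'-\sigma,0\})$.

Let $0<\alpha<\beta<1$. Assume that, given $E$, she starts at $t\leq\alpha$ with $Q$-probability at least $1/3$, and that she almost surely ends above every report with $t\leq\beta$. For every $d>0$, the positive terms then contribute at least
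\begin{equation}\label{eq:gain}
Q(E)\,\kappa_1(d)\,\alpha^N(1-\beta)^N\,\nu(\alpha<t\leq\beta,\ s\leq\sigma-d),
\end{equation}
where $\kappa_1(d)=\kappa(d)\,\pi(y\leq\underline y)\,\pi(y\geq\overline y)/(3\Lambda)$.

To see this, require the following in the group concerned. One specified other outsider has $\alpha<t\leq\beta$ and $s\leq\sigma-d$. Of the remaining $N-2$ outsiders, $B$ specified ones have $t\leq\alpha$ and the rest have $t>\beta$. Two specified papers have true scores at most $\underline y$ and at least $\overline y$. Under $Q$, these events are independent of each other and of her own variables. When they occur and she starts at $t\leq\alpha$, she passes the first outsider in a critical pair. Lemma~\ref{lem:quant}(ii) and the density bound give \eqref{eq:gain}.

\paragraph{Step 3: reports have no atoms.}
Suppose that $x_0$ is an atom of $H$. Let $(\alpha,\beta]$ be the middle third of $(H(x_0-),H(x_0)]$. Put $z_0=z(H(x_0))$, which is the essential supremum of $s$ on $\{x\leq x_0\}$. Since $s$ has no atoms, there is a $d>0$ with
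\[
\nu(\alpha<t\leq\beta,\ s\leq z_0-2d)>0.
\]
For $0<\eta<d$, choose a position in which $E=\{x\leq x_0,\ s\geq z_0-\eta\}$ has positive $Q$-probability. On $E$, let the student report $x_0+\eta$.

She starts at $t\leq\alpha$ whenever her tie-breaking number is at most $1/3$. So \eqref{eq:gain} is at least $Q(E)$ times a positive constant independent of $\eta$. Reports at most $x_0$ have signals at most $z_0$. Her expected losses therefore total at most
\[
Q(E)\,\Lambda N\bigl[\omega(\eta)+\omega(1)\,\nu(x_0<x\leq x_0+\eta)\bigr].
\]
The bracket tends to zero with $\eta$. The deviation is thus profitable for small $\eta$, a contradiction. Hence $H$ is continuous and $t=H(x)$.

\paragraph{Step 4: reports are sorted by signals.}
Fix $0<\alpha<\beta<1$ and $0<\eta<d$. Choose a position in which $E=\{t\leq\alpha,\ s\geq z(\alpha)-\eta\}$ has positive $Q$-probability. By Step 3, this event is determined by the student's information. On $E$, let her report a number $x'$ with $H(x')=\beta$.

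Passing a report with $t\leq\alpha$ costs at most $\omega(\eta)$. Passing one with $\alpha<t\leq\beta$ costs at most $\omega(z(\beta)-z(\alpha)+\eta)$. In equilibrium, \eqref{eq:gain} cannot exceed her expected losses. Dividing by $Q(E)$ and letting $\eta\to0$ gives
\begin{equation}\label{eq:key}
\kappa_1(d)\,\alpha^N(1-\beta)^N\,\nu\bigl(\alpha<t\leq\beta,\ s\leq z(\alpha)-2d\bigr)
\leq\Lambda N(\beta-\alpha)\,\omega\bigl(z(\beta)-z(\alpha)\bigr).
\end{equation}

Fix $0<\rho<1/2$ and split $(\rho,1-\rho]$ into $M$ equal intervals. Let $\alpha_M(t)$ be the left endpoint of the interval containing $t$. The increments of $z$ over these intervals sum to at most $1$, so at most $\sqrt M$ of them exceed $M^{-1/2}$. Summing \eqref{eq:key} yields
\[
\kappa_1(d)\rho^{2N}\,\nu\bigl(\rho<t\leq1-\rho,\ s\leq z(\alpha_M(t))-2d\bigr)
\leq\Lambda N\bigl[\omega(M^{-1/2})+\omega(1)M^{-1/2}\bigr].
\]
The right side tends to zero as $M\to\infty$. The function $z$ has only countably many discontinuities, so $z(\alpha_M(t))\to z(t)$ almost surely. By Fatou's lemma,
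\[
\nu\bigl(\rho<t\leq1-\rho,\ s<z(t)-2d\bigr)=0.
\]
Letting $\rho,d\to0$ gives $s\geq z(t)$ almost surely. Conversely, almost surely $s\leq z(\beta)$ for every rational $\beta\in[t,1]$, and $z$ is continuous at $t$. So $s\leq z(t)$ as well.

We have shown that $s=z(t)$ almost surely. Since $z$ is nondecreasing and signals are almost surely distinct, reports and signals are in the same order under $Q$. The true law has the same null sets as $Q$, which completes the proof. \qed

\end{document}
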